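# How Many Hops Does a Newton Direction Need? Optimally Competitive Distributed SDD Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton methods for network flow solve a symmetric diagonally dominant (SDD) system using information from a bounded number of hops. Existing guarantees bound this number by the condition number or by parameters of the topology. Such bounds can be arbitrarily far from what a given system requires. In this paper, we compare a solver that must discover the network locally with the best solver designed for that particular matrix. For $n$ nodes and relative error $\epsilon$, we show that the optimal ratio between their hop counts is
$$\Theta\Big(1+\frac{\log n}{\log\log n+\log(1/\epsilon)}\Big).$$
The ratio is $\Theta(\log n/\log\log n)$ at constant accuracy and constant at polynomially small error. The upper bound is attained by a deterministic linear solver, with no assumption on weights, degrees or spectrum. The lower bound covers randomized nonlinear solvers. We finally derive a hop bound for convex network flow in which the condition number of the Laplacian does not appear.

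## I. INTRODUCTION

The dual Hessian of a network flow problem is a weighted Laplacian, so a distributed Newton method is only as local as its Laplacian solver. Accelerated Dual Descent [2] truncates a Neumann series. Tutunov, Bou Ammar and Jadbabaie [1] distribute the inverse chain of Peng and Spielman [3], using matrices with an $R$-hop sparsity pattern. In both methods the number of hops is a design parameter, and accuracy is controlled through the spectrum. Later work on decay of correlation [4] and overlapping decompositions [5] also gives spectral bounds.

The spectrum, however, does not determine how far information must travel. Let $M$ be the identity plus the Laplacian of a path whose weights alternate between $w$ and $1$. The condition number exceeds $2w$ and the diameter is $n-1$. Deleting the edges of weight $1$ leaves a block diagonal matrix $M'$ with $M'\preceq M\preceq 3M'$. Hence the one-hop matrix $(2M')^{-1}$ solves every system in $M$ with relative error $1/2$.

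Each matrix thus has its own hop requirement $R^\star(M,\epsilon)$, attained by a designer who knows all of $M$. In a Newton method there is no such designer, since the Hessian is produced at the nodes. We ask how close one algorithm, which sees only local rows, can come to $R^\star$ on every matrix.

We answer this question up to absolute constants for all $n$ and $\epsilon$. Let $\Lambda$ be the quantity in the abstract. Then $O(\Lambda R^\star)$ hops always suffice, and the factor $\Lambda$ cannot be improved. Constant accuracy is the delicate case. There, the nodes explore a large neighborhood once and use it to build a preconditioner whose range, outside one small region, is only $O(R^\star)$.

The closest guarantee we know of is due to Anagnostides et al. [7], who build on [6]. With bounded messages and known topology, their solver is within $n^{o(1)}\log(1/\epsilon)$ of optimal for each topology, taking the worst case over weights. Our benchmark depends on the weights as well, and our ratio is tight. On the other hand, we count hops only and do not limit message size or local computation. Related comparisons between local and global knowledge appear in the supported model of distributed computing [8] and in control design with limited model information [9].

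The proofs use several known ideas: Gaussian team decisions [10], localized correctors [11], random clusterings [12], additive Schwarz methods [13], cutoff energy inequalities [14], and covering-graph lower bounds [15].

Section II collects background, and Section III defines the problem. Section IV develops the solvers. Section V proves the lower bound and the main theorem. Section VI treats network flow, and Section VII concludes.

## II. BACKGROUND

### A. SDD Linear Systems

We consider $Mx=b$, where $M$ is symmetric and diagonally dominant with non-positive off-diagonal entries, and $b\in\operatorname{range}M$. Equivalently,
$$\|x\|^2:=x^{\mathsf T}Mx=\sum_{uv}w_{uv}(x_u-x_v)^2+\sum_v s_vx_v^2,\qquad w_{uv}>0,\ s_v\ge0 .$$
The first sum runs over the edges of a connected graph on $V$, with $2\le|V|\le n$. The matrix is singular exactly when it is a Laplacian, in which case $\ker M=\operatorname{span}(\mathbf 1)$. We write $x^\star=M^\dagger b$ and use $|\cdot|$ for the Euclidean norm.

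All distances and diameters are measured in hops in the whole graph, and $N_r(S)$ is the set of nodes within $r$ hops of $S$. Throughout, $n\ge16$, $0<\epsilon\le1/2$, and $\log$ has base two.

Write $M=BB^{\mathsf T}$, where the columns $a_e$ of $B$ are the vectors $\sqrt{w_{uv}}(\mathbf 1_u-\mathbf 1_v)$ and $\sqrt{s_v}\,\mathbf 1_v$. Let $\mathcal H=\mathbb R^V/\ker M$, with inner product $\langle x,y\rangle=x^{\mathsf T}My$. A matrix $Y$, viewed as a map from Euclidean space into $\mathcal H$, has adjoint $Y^*=Y^{\mathsf T}M$. In particular,
$$Y_0:=M^\dagger B\quad\text{satisfies}\quad Y_0Y_0^*=I\text{ on }\mathcal H. \tag{1}$$

For $C\subseteq V$, let $M_C^\dagger$ be the pseudoinverse of the principal submatrix on $C$, padded with zeros. Then $P_C=M_C^\dagger M$ is the orthogonal projection in $\mathcal H$ onto the vectors supported on $C$. Vectors whose supports are at distance at least two are orthogonal in $\mathcal H$.

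### B. R-Hop Approximate Inverses

**Definition 1.** A matrix $Z$ is *$R$-hop* if $Z_{uv}=0$ whenever $\operatorname{dist}(u,v)>R$. It is an *$\epsilon$-inverse* of $M$ if $\|x-ZMx\|\le\epsilon\|x\|$ for all $x$. We denote by $R^\star(M,\epsilon)$ the least integer $R\ge1$ for which an $R$-hop $\epsilon$-inverse exists.

The adjoint of $ZM$ on $\mathcal H$ is $Z^{\mathsf T}M$. We may therefore replace $Z$ by $(Z+Z^{\mathsf T})/2$ and assume that it is symmetric. Accuracy can be raised by iteration. The matrix
$$Z_j=\sum_{i<j}(I-ZM)^iZ\quad\text{satisfies}\quad I-Z_jM=(I-ZM)^j, \tag{2}$$
so it is a $(j(R+1)-1)$-hop $\epsilon^j$-inverse.

The pseudoinverse and Chebyshev iteration give $R^\star\le\min\{\operatorname{diam},\,O(\sqrt\kappa\log(1/\epsilon))\}$, where $\kappa$ is the condition number.

### C. Random Clusterings

We use the following form of the constructions in [12].

**Lemma 1.** Let $k\ge4$ and $\Delta\ge1$ be integers, and put $D=\lceil\Delta\ln(nk)/\ln(k/2)\rceil$. There is a random family of nonempty subsets of $V$, called *cores*, such that:

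1. each core has diameter at most $2D$, and distinct cores are more than $\Delta$ hops apart;
2. each node lies in a core with probability at least $1/k$;
3. the probability $p_S$ that $S$ is a core is determined by the graph within $O(D)$ hops of any node of $S$.

*Proof:* See Appendix. ∎

## III. TAILORED AND GENERIC SOLVERS

Nodes carry distinct labels and know $n$ and $\epsilon$. The *$H$-hop view* of $v$ consists of the labeled rows of $M$ and entries of $b$ at the nodes of $N_H(v)$. This is what $v$ can learn in $H$ rounds of communication with its neighbors. Hop budgets are positive integers.

**Definition 2.** In an *$H$-hop solver*, each node $v$ computes $\tilde x_v$ from its view and a shared random string. The solver is *tailored* if the rule may depend on all of $M$, and *generic* if one rule serves all matrices. It is *$\epsilon$-accurate on $M$* if
$$\mathbb E\|\tilde x-x^\star\|^2\le\epsilon^2\|x^\star\|^2\qquad\text{for all }b\in\operatorname{range}M.$$
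Rules are measurable, and for each $M$ we require $\mathbb E|\tilde x|^2$ to be bounded by a polynomial in $|b|$.

The next lemma shows that $R^\star$ is the right benchmark even against nonlinear, randomized competitors. It is an instance of a known principle of team decision theory [10].

**Lemma 2.** An $\epsilon$-accurate tailored $H$-hop solver for $M$ exists if and only if $H\ge R^\star(M,\epsilon)$.

*Proof:* See Appendix. ∎

Our goal is to determine how many hops a generic solver needs in order to be accurate on every matrix with $R^\star\le R$.

## IV. GENERIC DISTRIBUTED SDD SOLVERS

The results of this section are summarized in two lemmas.

**Lemma 3.** For each $R$, there is a deterministic generic solver with $O\big(R\,(1+\log n/\log(1/\epsilon))\big)$ hops that is $\epsilon$-accurate whenever $R^\star(M,\epsilon)\le R$.

**Lemma 4.** For each $R$ and each integer $k\ge4$, there is a deterministic generic solver with
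$$O\Big(R\Big(\frac{\log n}{\log k}+k^3\log\frac1\epsilon\Big)\Big)$$
hops that is $\epsilon$-accurate whenever $R^\star(M,1/2)\le R$.

Both solvers are linear in $b$. The two terms in Lemma 4 are added rather than multiplied, and this is the source of the $\log\log n$ saving.

### A. The High-Accuracy Solver

We localize each column of $Y_0$ separately, in the spirit of [11].

> **Algorithm 1** (at node $v$)
>
> 1. Set $j=1+\lceil\log(3\sqrt n)/\log(1/\epsilon)\rceil$ and $r=j(R+1)$.
> 2. For each column $a_e$ with $v\in C_e:=N_r(\operatorname{supp}a_e)$, compute $y_e=M_{C_e}^\dagger a_e$.
> 3. Return $\tilde x_v=\sum_e(y_e)_v\,y_e^{\mathsf T}b$.

**Analysis of Algorithm 1 (proof of Lemma 3).** Every set used by $v$ lies in $N_{2r+1}(v)$, which gives the hop count.

The vector $y_e=P_{C_e}M^\dagger a_e$ is the best approximation to $M^\dagger a_e$ supported on $C_e$. By (2), $Z_ja_e$ is also supported there, so
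$$\|y_e-M^\dagger a_e\|\le\epsilon^j\|M^\dagger a_e\|.$$
Moreover, $\sum_e\|M^\dagger a_e\|^2=\operatorname{tr}(M^\dagger M)\le n$. The matrix $Y$ with columns $y_e$ therefore differs from $Y_0$ by at most $\epsilon^j\sqrt n\le\epsilon/3$ in operator norm. By (1), $YY^*$ differs from $I$ by at most $2\epsilon/3+\epsilon^2/9\le\epsilon$. The output is $YY^{\mathsf T}b=YY^*x^\star$. ∎

### B. Cutoff Functions from a Local Inverse

For the rest of this section, let $Z$ be a symmetric $R$-hop $\tfrac12$-inverse. It is used only in the analysis. Put $\rho=2R+2$ and $X=\operatorname{range}(ZM)\subseteq\mathbb R^V$.

On $\mathcal H$, the spectrum of $ZM$ lies in $[1/2,3/2]$. Hence $X$ is a complement of $\ker M$, and every $x$ has a unique representative $\hat x\in X$. This representative can be written as
$$\hat x=ZMz\quad\text{with}\quad\|z\|\le2\|x\|. \tag{3}$$

On an edge $uv$, write $\nabla f=f_u-f_v$, and define
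$$\mathcal K(\phi,x)=\sum_{uv}w_{uv}(\nabla\phi)^2(x_u^2+x_v^2).$$
The identity $\nabla(\phi x)=\frac{\phi_u+\phi_v}2\nabla x+\frac{x_u+x_v}2\nabla\phi$ for the pointwise product gives
$$\|\phi x\|^2\le2\max_v\phi_v^2\,\|x\|^2+\mathcal K(\phi,x). \tag{4}$$

The next lemma shows that a local inverse forces a cutoff inequality of the kind studied in [14].

**Lemma 5.** If $\operatorname{dist}(S,T)\ge\rho$, there is $\psi:V\to[0,1]$ with $\psi=1$ on $S$, $\psi=0$ on $T$, and
$$\mathcal K(\psi,x)\le44\|x\|^2\qquad\text{for all }x\in X.$$

*Proof:* If $S$ or $T$ is empty, a constant works. Otherwise we proceed in three steps.

*Extension.* For $x\in X$, let $y$ minimize $\|y\|$ subject to $y=x$ on $S$ and $y=0$ on $T$. Then $My=b_S+b_T$, with the two terms supported on $S$ and $T$. Writing $x=ZMz$ as in (3),
$$\|y\|^2=x^{\mathsf T}b_S=\langle z,Zb_S\rangle\le2\|x\|\,\|Zb_S\|.$$
The supports of $Zb_S$ and $Zb_T$ are at distance at least two. Hence $\|Zb_S\|\le\|ZMy\|\le\frac32\|y\|$, and so $\|y\|\le3\|x\|$.

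*One cutoff for a finite family.* Let $x^1,\dots,x^m\in X$ satisfy $\sum_i\|x^i\|^2=1$, and let $y^i$ be their extensions. Define, pointwise,
$$f=\Big(\sum_i(x^i)^2\Big)^{1/2},\qquad g=\Big(\sum_i(y^i)^2\Big)^{1/2},\qquad h=\min(f,g).$$
Write $\mathcal D(f)=\sum w_{uv}(\nabla f)^2$. The triangle inequality in $\mathbb R^m$ gives $\mathcal D(f)\le1$ and $\mathcal D(g)\le9$. Since $|\nabla h|\le\max(|\nabla f|,|\nabla g|)$, we have $\mathcal D(h)\le10$.

Put $\psi=h/f$ where $f>0$. Where $f=0$, put $\psi=1$ on $S$ and $\psi=0$ elsewhere. Then $\psi$ has the required values and $h=\psi f$. On each edge,
$$f_u\nabla\psi=\nabla h-\psi_v\nabla f,\qquad f_v\nabla\psi=\nabla h-\psi_u\nabla f.$$
Therefore $\sum_i\mathcal K(\psi,x^i)=\mathcal K(\psi,f)\le4\mathcal D(h)+4\mathcal D(f)\le44$.

*One cutoff for all vectors.* The sum $\sum_i\mathcal K(\psi,x^i)$ is convex in $\psi$. It is linear in $\sum_ix^i\otimes x^i$, which ranges over the positive semidefinite operators of trace one on $(X,\|\cdot\|)$. Both domains are compact and convex, so the minimax theorem gives a single $\psi$ for all families. ∎

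### C. The "Crude" Solver

Take the cores of Lemma 1 with $\Delta=4\rho+1$, so that $D=O(R(1+\log n/\log k))$. For a core $S$, write $C=N_\rho(S)$ and $C^+=N_{2\rho}(S)$. Put $\eta=1/(240k^3)$. Operator inequalities in this subsection are taken in $\mathcal H$.

We first show that exact solves on the sets $C$ form a good preconditioner.

**Lemma 6.** $\sum_Sp_SP_C\succeq2\eta I$ and $\sum_Sp_SP_{C^+}\preceq I$.

*Proof:* Within one family, the sets $C^+$ are at mutual distance at least two. Their projections have orthogonal ranges, which proves the second claim.

Let $U$ be the union of the cores. By the same orthogonality, $\sum_Sp_SP_C=\mathbb E\,P_{N_\rho(U)}$. Let $\psi_U$ be the cutoff of Lemma 5 between $U$ and $V\setminus N_\rho(U)$. Put
$$g=\mathbb E\,\psi_U\ge1/k,\qquad\phi_U=\psi_U/g.$$
Then $\mathbb E\,\phi_U=1$ and $0\le\phi_U\le k$, so $\mathbb E\,\phi_U^2\le k$ at each node. On an edge $uv$,
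$$\nabla\phi_U=\frac{\nabla\psi_U-\phi_U(v)\nabla g}{g(u)},\qquad(\nabla g)^2\le\mathbb E(\nabla\psi_U)^2.$$
It follows that $\mathbb E(\nabla\phi_U)^2\le2k^2(1+k)\,\mathbb E(\nabla\psi_U)^2$. For $x\in X$, inequality (4) and Lemma 5 now give
$$\mathbb E\|\phi_Ux\|^2\le\big(2k^2+88k^2(1+k)\big)\|x\|^2\le120k^3\|x\|^2.$$
We finish with the usual stable decomposition argument [13]. Since $\phi_Ux$ is supported on $N_\rho(U)$,
$$\|x\|^2=\mathbb E\langle P_{N_\rho(U)}x,\phi_Ux\rangle\le\big(\mathbb E\|P_{N_\rho(U)}x\|^2\big)^{1/2}(120k^3)^{1/2}\|x\|.$$
This is the first claim. ∎

Each application of this preconditioner can cost order $D$ hops, which is too many. We therefore replace the exact solves by matrices of short range.

**Definition 3.** A set $S$ with $p_S>0$ is *thin* if some symmetric $(2R+1)$-hop matrix $Z_S$, supported on $C^+\times C^+$, satisfies
$$P_C-\eta P_{C^+}\preceq Z_SM\preceq900\,P_{C^+}. \tag{5}$$

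Every operator in (5) maps into the range of $P_{C^+}$ and vanishes on its orthogonal complement. Thus (5) is a semidefinite feasibility problem that involves only the principal submatrix on $C^+$, and it can be solved locally.

**Lemma 7.** If $M$ is nonsingular, every $S$ with $p_S>0$ is thin. If $M$ is a Laplacian, any two such sets that are not thin lie within $O(R\log k)$ hops of each other.

*Proof:* Let $\psi$ be the cutoff between $C$ and $V\setminus C^+$, and put $Y=\operatorname{diag}(\psi)ZB$. Our candidate is
$$Z_S=8YY^{\mathsf T}=8\operatorname{diag}(\psi)\,ZMZ\operatorname{diag}(\psi),$$
which has the required sparsity and support.

For any $f$, the vector $ZBf=ZMY_0f$ lies in $X$ and has norm at most $\frac32|f|$. By (4) and Lemma 5, $\|Yf\|^2\le46\cdot\frac94|f|^2$. Hence $Z_SM=8YY^*\preceq900P_{C^+}$.

For the lower bound, write each $x$ supported on $C$ as $x=\hat x+c\mathbf 1$, where $c=0$ if $M$ is nonsingular. With $z$ from (3), put $f=B^{\mathsf T}z$. Then
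$$x=\psi x=Yf+c\psi,\qquad|f|\le2\|x\|.$$
Suppose that
$$c^2\|\psi\|^2\le\tfrac\eta2\|x\|^2\qquad\text{for all $x$ supported on $C$.} \tag{6}$$
Given $\xi\in\mathcal H$, take $x=P_C\xi$. Then
$$\|x\|^2=\langle\xi,x\rangle\le\big(2|Y^*\xi|+\sqrt{\eta/2}\,\|P_{C^+}\xi\|\big)\|x\|.$$
So $\|P_C\xi\|^2\le8|Y^*\xi|^2+\eta\|P_{C^+}\xi\|^2$, which is the lower bound in (5). This settles the nonsingular case.

Now let $M$ be a Laplacian, and choose $j=O(\log k)$ with $4^j\ge44/\eta$. Consider $S$ and $S'$ whose sets $C^+$ and $C'^+$ are at distance at least $j(R+1)+2$. Name them so that their cutoffs satisfy $\|\psi\|\le\|\psi'\|$. We show that $S$ is thin.

For $x$ supported on $C$, put $x'=\hat x-Z_jMx$. By (2), $x'\in X$ and $\|x'\|\le2^{-j}\|x\|$. Moreover, $x'=-c$ at all nodes more than $j(R+1)$ hops from $C$. These include both ends of every edge on which $\psi'$ varies. Hence
$$2c^2\|\psi\|^2\le2c^2\|\psi'\|^2=\mathcal K(\psi',x')\le44\cdot4^{-j}\|x\|^2\le\eta\|x\|^2,$$
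which is (6). ∎

> **Algorithm 2** (row $v$ of the preconditioner)
>
> 1. List the sets $S$ with $p_S>0$ and $v\in C^+$.
> 2. If $S$ is thin, let $Z_S$ be the matrix of least Frobenius norm allowed by Definition 3. Otherwise let $Z_S=M_C^\dagger$.
> 3. Return row $v$ of $W=\sum_Sp_SZ_S$.

**Analysis of Algorithm 2.** The algorithm computes the probabilities $p_S$ and draws no samples, so it is deterministic. The minimizer in step 2 is unique, so all nodes use the same $Z_S$.

**Lemma 8.** The matrix $W$ is symmetric and $\eta I\preceq WM\preceq900I$. Consider any computation made of $t$ multiplications by $W$ or exchanges between neighbors, together with operations at single nodes. Each node can evaluate its output from a view of
$$O\big(R(\log n/\log k+\log k+t)\big)$$
hops, including the construction of $W$.

*Proof:* Both choices of $Z_S$ satisfy (5). Summing with weights $p_S$ and using Lemma 6 gives the spectral bounds.

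Let $V_0$ be the union of the sets $C$ over all $S$ that are not thin. By Lemma 7, $V_0$ is empty or has diameter $O(D+R\log k)$. If $W_{uv}\ne0$, then either $\operatorname{dist}(u,v)\le2R+1$ or both nodes lie in $V_0$.

Follow a chain of at most $t$ dependencies backward from $v$. Its first and last visits to $V_0$ are within $\operatorname{diam}V_0$ of each other, and all steps before the first and after the last are short. The chain therefore ends within $t(2R+1)+\operatorname{diam}V_0$ hops of $v$. By Lemma 1, each row of $W$ that it uses can be computed from $O(D)$ further hops. ∎

### D. The "Exact" Solver

> **Algorithm 3**
>
> Starting from $y=0$, repeat $y\leftarrow y+\frac1{900}W(b-My)$ for $t=\lceil900\eta^{-1}\ln(1/\epsilon)\rceil$ steps, and return $y$.

**Analysis of Algorithm 3 (proof of Lemma 4).** By Lemma 8, each step multiplies the error by at most $1-\eta/900$. Since $t=O(k^3\log(1/\epsilon))$, the same lemma gives the hop count. If the hypothesis on $M$ fails and the view is too small, the node returns $0$. ∎

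## V. THE OPTIMAL COMPETITIVE RATIO

For the lower bound, we arrange expanders around a cycle and add very light shortcuts between all positions. A tailored solver knows where each shortcut leads. A generic solver does not, and as a result it cannot tell how far the sources are from the sinks.

We use the following theorem of Lubotzky, Phillips and Sarnak [16]. Let $p,p'\equiv1\pmod4$ be primes with $p'>p^8$. There is a connected $(p+1)$-regular Cayley graph of a group $G$, with $|G|\le p'^3$, whose generators form $(p+1)/2$ inverse pairs. Its girth is at least $2\log_pp'$. Its eigenvalues other than $\pm(p+1)$ have modulus at most $2\sqrt p$.

**Lemma 9.** There is an absolute constant $c_0$ with the following property. For all integers $h,r\ge1$, there is a Laplacian on at most $r(2h/\epsilon)^{c_0h}$ nodes such that:

1. $R^\star(M,\epsilon)\le5r$;
2. a generic solver that is $\epsilon$-accurate under every labeling of the nodes uses at least $hr$ hops.

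*Proof:* We treat $r=1$ first and subdivide at the end.

*The network.* Put $a=2h+1$, $N=16a$, $\sigma=\epsilon/100$ and $\tau=\sigma/N^3$. Let $p$ be the least prime $\equiv1\pmod4$ above $(10N^3/\sigma^2)^2$, and let $p'$ be the least such prime above $p^{h+8}$. Each is within a constant factor of its threshold.

From $N+1$ distinct generator pairs, choose elements $\theta$ and $\theta_j$ for $j\in\mathbb Z_N$. This leaves a symmetric set $\Theta$ of $d=p-2N-1$ generators. The nodes are the pairs $(i,g)\in\mathbb Z_N\times G$, and we call $i$ the *position*. Define
$$(Ax)(i,g)=\frac1d\sum_{\vartheta\in\Theta}x(i,g\vartheta),\qquad(Tx)(i,g)=x(i+1,g\theta),\qquad(T_jx)(i,g)=x(i+j,g\theta_j),$$
and
$$M=I-A+M_1,\qquad M_1=\sigma(2I-T-T^{\mathsf T})+\tau\sum_j(2I-T_j-T_j^{\mathsf T}).$$
The graph of $M$ covers the Cayley graph, so its balls of radius $h$ are trees. In Euclidean operator norm, $|M_1|\le5\sigma$ and $|M|\le3$.

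Let $F$ be the space of vectors that depend only on position. Both $F$ and its Euclidean complement $F^\perp$ are invariant under $A$, $T$, the $T_j$ and their transposes. On $F$ we have $A=I$. On $F^\perp$, each eigenvalue of $A$ either equals $-1$, which occurs when the Cayley graph is bipartite, or has modulus at most
$$\frac{2\sqrt p+2N+2}{d}\le\frac{\sigma^2}{N^3}.$$
So $Q=(A+A^2)/2$ is the identity on $F$ and has norm at most $\sigma^2/N^3$ on $F^\perp$. Also, $\frac12I\preceq M\preceq3I$ on $F^\perp$.

On $F\cong\mathbb R^N$, the matrix $M$ acts as $M_F=\sigma L_N+2\tau(NI-\mathbf 1\mathbf 1^{\mathsf T})$, where $L_N$ is the Laplacian of the cycle. The nonzero eigenvalues of $L_N$ are at least $16/N^2$, so
$$\sigma L_N\preceq M_F\preceq\tfrac98\sigma L_N. \tag{7}$$
In particular, the network is connected.

*A three-hop inverse.* The matrix $M_F^\dagger-\frac32I$ is circulant, with entries of modulus at most $N^2/\sigma$. It is therefore the restriction to $F$ of a linear combination $K$ of the $T_j$ with $|K|\le N^3/\sigma$. Consider the three-hop matrix
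$$Z=I+A/2+KQ.$$
On $F$ it equals $M_F^\dagger$. Since $(I+A/2)(I-A)=I-Q$,
$$I-ZM=Q-(I+A/2)M_1-KQM.$$
On $F^\perp$, this has Euclidean norm at most $\sigma+7.5\sigma+3\sigma\le12\sigma$. Its norm there with respect to $\|\cdot\|$ is at most $12\sqrt6\,\sigma\le\epsilon$. The two subspaces are orthogonal in $\mathcal H$, so $Z$ is an $\epsilon$-inverse.

*Two demands with different energies.* For $m\in\{a,8a\}$, let $b^m$ equal $+1$ at position $0$, $-1$ at position $m$, and $0$ elsewhere. Put $E_m=(b^m)^{\mathsf T}M^\dagger b^m$. The effective resistance between $0$ and $m$ in the unit cycle is $m(N-m)/N$. By (7),
$$\frac{E_{8a}}{E_a}\ge\frac89\cdot\frac{64}{15}>3. \tag{8}$$

*The two demands look alike.* Define the *$\ell$-window* of a node at position $i$ as the list of demands at positions $i-\ell,\dots,i+\ell$. For $\ell\le h$, no window contains both a source and a sink. Hence the multiset of $\ell$-windows over all $N$ positions is the same for both demands.

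A node at position $i$ has the following edges:

- $d$ edges of weight $1/d$ to position $i$;
- one edge of weight $\sigma$ to each of the positions $i\pm1$;
- two edges of weight $\tau$ to every position.

For $1\le\ell\le h$, its $\ell$-window therefore determines the multiset of pairs (edge weight, $(\ell-1)$-window of the neighbor). It does so in the same way for both demands.

Take a source for $b^a$ and a source for $b^{8a}$. Their $h$-windows agree. We match their radius-$h$ trees level by level, keeping the $(h-i)$-windows equal at depth $i$. At a matched pair of depth less than $h$, the two multisets just described agree. The parents, if present, contribute equal pairs. After removing these, we can match the children. This gives an isomorphism that preserves weights and demands. The same argument applies to sinks.

Now label the nodes uniformly at random and run a generic solver with fewer than $h$ hops. The view of a source has the same distribution for both demands, and so does the view of a sink. Consequently,
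$$\mathbb E\,(b^m)^{\mathsf T}\tilde x=\sum_vb^m_v\,\mathbb E\,\tilde x_v$$
does not depend on $m$. But $(b^m)^{\mathsf T}\tilde x=\langle x^\star,\tilde x\rangle$, so accuracy places this number in $[E_m/2,\,3E_m/2]$ for both values of $m$. This contradicts (8).

*Subdivision.* For general $r$, replace each edge of weight $w$ by a path of $r$ edges of weight $rw$. Call the new Laplacian $M'$ and the set of new nodes $V_1$. Let $J$ be linear interpolation along the paths, so that $J^{\mathsf T}M'J=M$.

Every vector splits $M'$-orthogonally as $x_1+Jy$, with $x_1$ supported on $V_1$. On this vector, the $5r$-hop matrix $(M')_{V_1}^\dagger+JZJ^{\mathsf T}$ has error $J(y-ZMy)$. It is therefore an $\epsilon$-inverse.

Extend both demands by zero. Their energies are unchanged. A view of fewer than $hr$ hops from a source or sink lies in the subdivided radius-$h$ tree, so the previous argument applies. The number of nodes is at most $rN(p+1)p'^3\le r(2h/\epsilon)^{c_0h}$. ∎

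We can now state the main result. Put
$$\Lambda=1+\frac{\log n}{\log\log n+\log(1/\epsilon)}.$$

**Theorem 1.** There are absolute constants $c_1,c_2>0$ such that the following hold for all $n\ge16$ and $0<\epsilon\le1/2$.

1. **Upper bound.** For every $H$, there is a deterministic generic $H$-hop solver, linear in $b$, that is $\epsilon$-accurate on every $M$ with at most $n$ nodes and $c_1\Lambda R^\star(M,\epsilon)\le H$.
2. **Lower bound.** Let $R$ be an integer with $5\le R\le\sqrt n$. A generic solver that is $\epsilon$-accurate on every Laplacian with at most $n$ nodes and $R^\star(M,\epsilon)\le R$ uses at least $c_2\Lambda R$ hops.

*Proof:* For the **upper bound**, put $R=\lfloor H/(c_1\Lambda)\rfloor$. There is nothing to prove if $R=0$. Otherwise, the matrices in question satisfy $R^\star(M,1/2)\le R^\star(M,\epsilon)\le R$.

If $\epsilon\le1/\log n$, Lemma 3 uses $O(R\Lambda)$ hops. If $\epsilon>1/\log n$, apply Lemma 4 with $k=\max\{4,\lceil(\log n)^{1/4}\rceil\}$. The hop count is
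$$O\Big(R\Big(\frac{\log n}{\log\log n}+(\log n)^{3/4}\log\log n\Big)\Big)=O(R\Lambda).$$
For large enough $c_1$, both counts are at most $H$.

For the **lower bound**, put $r=\lfloor R/5\rfloor$ and $h=\lfloor c(\Lambda-1)\rfloor$, where $c>0$ is a small absolute constant. If $h\ge1$, then $2h\le\log n$ and $(2h/\epsilon)^{c_0h}\le\sqrt n$. The network of Lemma 9 then has at most $n$ nodes and forces $hr=\Omega(\Lambda R)$ hops.

If $h=0$, then $\Lambda=O(1)$. Take the unit path with $R$ edges, for which $R^\star\le R$, and send one unit between its ends. The solution has slope of modulus one on every edge. The output of an $H$-hop matrix has slope zero on at least $R-2H-2$ edges. By Lemma 2, accuracy forces $R-2H-2\le R/4$. Since $H\ge1$, this gives $H\ge3R/16$. ∎

## VI. NETWORK FLOW OPTIMIZATION

Theorem 1 applies to each Newton system of [1]. The preconditioner of Lemma 8 can also be reused across iterations, so that exploration is paid for only once.

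Consider the problem of minimizing $\sum_e\Phi_e(x^{(e)})$ subject to flow conservation with supplies $b\perp\mathbf 1$. Assume that the costs are twice continuously differentiable and satisfy
$$\gamma\le w_e\ddot\Phi_e\le\Gamma.$$
The constants $0<\gamma\le\Gamma$ are known to all nodes, while $\Phi_e$ and the weight $w_e>0$ are known at the ends of $e$. The curvature assumption of [1] is the case $w\equiv1$.

Let $L$ be the Laplacian with weights $w$, and let $\Phi_e^*$ denote the convex conjugate. The dual objective
$$q(\lambda)=\sum_{e=(u,v)}\Phi_e^*(\lambda_u-\lambda_v)-b^{\mathsf T}\lambda$$
satisfies $L/\Gamma\preceq\nabla^2q\preceq L/\gamma$. Its gradient takes one exchange between neighbors. Let $q^\star$ be its minimum.

**Theorem 2.** Given $R\ge R^\star(L,1/2)$, the nodes can deterministically compute $\lambda$ with $q(\lambda)-q^\star\le\epsilon\,(q(0)-q^\star)$ using
$$O\Big(R\Big(\log n+\sqrt{\Gamma/\gamma}\,\log\frac1\epsilon\Big)\Big)$$
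hops. Conversely, on every weighted network, achieving $\epsilon=1/4$ for all $b$ with the costs $\Phi_e(x)=\gamma x^2/(2w_e)$ takes at least $R^\star(L,1/2)$ hops, even for a tailored method.

*Proof:* Build $W$ for $M=L$ with $k=4$, so that $\eta$ is an absolute constant. Equip $\mathcal H$ with the inner product $\langle x,(WL)^{-1}y\rangle$. In this inner product, the gradient of $q$ is $W\nabla q$. By Lemma 8, $q$ is $(\eta/\Gamma)$-strongly convex and $(900/\gamma)$-smooth.

For a $\mu$-strongly convex, $\beta$-smooth function, $t$ steps of Nesterov's method [17] multiply the initial gap by at most $2(1-\sqrt{\mu/\beta})^t$. Thus $O(\sqrt{\Gamma/\gamma}\log(1/\epsilon))$ steps suffice, and Lemma 8 gives the hop count.

For the quadratic costs, $q(\lambda)-q^\star=\frac1{2\gamma}\|\lambda-\gamma L^\dagger b\|^2$. The converse then follows from Lemma 2. ∎

## VII. CONCLUSIONS

We measured distributed SDD solvers against the hop count of the best solver for each individual matrix. The optimal overhead is $\Theta(\log n/\log\log n)$ at constant accuracy, and it falls to a constant once the error is polynomially small. For network flow, the same construction replaces the spectral parameters of the graph by a quantity that is itself a lower bound on every network.

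Our results concern the distance that information travels. Algorithm 2 sums over many clusters and solves a semidefinite program for each, and we make no claim about its running time or message size. Whether the same ratio can be attained with polynomial local computation remains open.

## APPENDIX

**Proof of Lemma 1.** Each node $u$ draws an independent exponential variable $r_u$ of rate $\alpha=\ln(k/2)/\Delta$. Put $m_u(v)=\min(r_u,D)-\operatorname{dist}(u,v)$. The cores are the nonempty sets
$$S_u=\{v:\ m_u(v)>m_{u'}(v)+\Delta\text{ for all }u'\ne u\}.$$

If $v\in S_u$, then $m_u(v)\ge m_v(v)\ge0$, so $\operatorname{dist}(u,v)\le D$. If $v\in S_u$ and $v'\in S_{u'}$ with $u\ne u'$, adding the two defining inequalities gives $2\operatorname{dist}(v,v')>2\Delta$. This proves the first claim.

A node $u'$ more than $D+\Delta$ hops from $v$ has $m_{u'}(v)<-\Delta$, so it cannot affect the membership of $v$. Since $\Delta\le D$, this proves the third claim.

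For the second claim, fix $v$ and first ignore the truncation at $D$. For every real $t$,
$$\Pr(r_u>t+\Delta)\ge e^{-\alpha\Delta}\Pr(r_u>t).$$
Condition on the other variables and sum over $u$. This shows that the largest score at $v$ leads by more than $\Delta$ with probability at least $e^{-\alpha\Delta}=2/k$. Truncation changes some variable with probability at most $ne^{-\alpha D}\le1/k$. ∎

**Proof of Lemma 2.** An $H$-hop $\epsilon$-inverse is itself a tailored solver. For the converse, fix a positive semidefinite operator $\Sigma$ of trace one on $\mathcal H$. Draw $x^\star$ from the centered Gaussian with covariance $\Sigma$, and run the solver on $b=Mx^\star$. Then $\mathbb E\|\tilde x-x^\star\|^2\le\epsilon^2$, and each $\tilde x_v$ is square integrable.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the linear functions of $b$. Consider a linear function of $b$ that is orthogonal to all $b_u$ with $u\in N_H(v)$. It is centered and independent of those entries and of the random string, so it is orthogonal to $\tilde x_v$. Hence $\Pi\tilde x=Zb$ for an $H$-hop matrix $Z$. Applying $\Pi$ to each coordinate of $B^{\mathsf T}(\tilde x-x^\star)$ gives
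$$\operatorname{tr}\big[(I-ZM)\Sigma(I-ZM)^*\big]=\mathbb E\|Zb-x^\star\|^2\le\epsilon^2.$$

The left side is convex in $Z$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. By Sion's minimax theorem, the operator norm of $I-ZM$ has infimum at most $\epsilon$ over the $H$-hop matrices. The infimum is attained because the operators $ZM$ form a finite-dimensional subspace. ∎

## REFERENCES

[1] R. Tutunov, H. Bou Ammar, A. Jadbabaie, "Fast, accurate second order methods for network optimization," arXiv:1503.06883, 2015.

[2] M. Zargham, A. Ribeiro, A. Ozdaglar, A. Jadbabaie, "Accelerated dual descent for network flow optimization," *IEEE Trans. Automatic Control*, 2014.

[3] R. Peng, D. Spielman, "An efficient parallel solver for SDD linear systems," *STOC*, 2014.

[4] P. Rebeschini, S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[5] S. Shin, V. Zavala, M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," *IEEE Trans. Control of Network Systems*, 2020.

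[6] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," *FOCS*, 2021.

[7] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, T. Gouleakis, "Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts," arXiv:2109.05151.

[8] S. Schmid, J. Suomela, "Exploiting locality in distributed SDN control," *HotSDN*, 2013.

[9] F. Farokhi, C. Langbort, K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," arXiv:1112.3839.

[10] R. Radner, "Team decision problems," *Ann. Math. Statist.*, 1962; A. Gattami, B. Bernhardsson, A. Rantzer, "Robust team decision theory," *IEEE Trans. Automatic Control*, 2012.

[11] A. Målqvist, D. Peterseim, "Localization of elliptic multiscale problems," *Math. Comp.*, 2014.

[12] N. Linial, M. Saks, "Low diameter graph decompositions," *Combinatorica*, 1993; G. Miller, R. Peng, S. C. Xu, "Parallel graph decompositions using random shifts," *SPAA*, 2013.

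[13] A. Toselli, O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

[14] S. Andres, M. Barlow, "Energy inequalities for cutoff functions and some applications," arXiv:1202.0722; A. Grigor'yan, J. Hu, K.-S. Lau, "Generalized capacity, Harnack inequality and heat kernels of Dirichlet forms on metric measure spaces," *J. Math. Soc. Japan*, 2015.

[15] D. Angluin, "Local and global properties in networks of processors," *STOC*, 1980; N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, 1992.

[16] A. Lubotzky, R. Phillips, P. Sarnak, "Ramanujan graphs," *Combinatorica*, 1988.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
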